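\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the Convergence Rate of the Causal Jacobi Derivative Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Causal Jacobi Derivative Estimator}
\institute{}

\maketitle

\begin{abstract}
The causal Jacobi estimator computes the $n^{th}$ derivative of a signal from its noisy past values. Liu, Gibaru and Perruquetti bounded its error for truncation order $q$, when the noise is at most $\delta$ and the derivative of order $n+q+1$ is continuous and bounded. For a suitable window length, their bound is $\mathcal{O}(\delta^{\frac{q+1}{n+q+1}})$. We prove their theorem, with the same hypotheses and constants, by testing the kernel on a polynomial basis and estimating one Taylor remainder. The Jacobi expansion of the derivative, the Rodrigues formula and the integrations by parts are not needed. A separate argument, which counts zeros, gives the same rate with a bias constant independent of the Jacobi parameters.
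\end{abstract}

\section{Introduction}

A derivative can be estimated from noisy data by integrating the data against a suitable kernel. This idea goes back to Cioranescu \cite{Cio} and Lanczos \cite{Lan}; see \cite{DK} for its history. Mboup, Join and Fliess \cite{MJF} built causal kernels from Jacobi polynomials and observed that a well-chosen delay improves the accuracy. Liu, Gibaru and Perruquetti then treated real Jacobi parameters \cite{LGPnum} and centered windows \cite{LGPjcam}. Their error bound for the causal case is Proposition~1 of \cite{LGP}, the main result of that paper.

The only proof of this bound that we know is the original one. It rests on a lemma which matches the Jacobi series of $f^{(n)}$ with the differentiated Jacobi series of $f$, taken for another weight. This requires two uses of the Rodrigues formula, $n$ integrations by parts and a comparison of the norms of two orthogonal families. Then $f$ and $f^{(n)}$ are expanded by Taylor's formula, and three errors are bounded separately.

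Here we remove the series of $f^{(n)}$ and all the calculations attached to it. The one property of the kernel that matters is read off from its coefficients, and the whole error is then given by a single identity. The improved rate for the delayed estimator \cite[Corollary~1]{LGP} is a special case.

The ingredients are classical. Combining exactness on polynomials with a Taylor remainder is a standard principle, used in \cite{LGP,LGPjcam} and stated for discrete formulas in \cite[Proposition~3]{DS}. The form of the kernel in Lemma~\ref{lem} is implicit in \cite{LGP}, and its fractional analogue is in \cite{LGPL}. The closest argument is that of Diekema and Koornwinder \cite[Theorem~4.1]{DK}, who differentiate a reproducing kernel to obtain an asymptotic estimate without noise, delay or explicit constants. Our proof of Proposition~\ref{main} is therefore a simplification of \cite{LGP} but not a new method, and an adaptation of \cite{DK} would be about as short. Proposition~\ref{zeros} reaches the same rate by another route, with a different constant. It uses the fact that a best polynomial approximation interpolates the function, an idea used for error estimates by Phillips \cite{Phi}.

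Section~\ref{sec2} contains the definitions and the proofs. Section~\ref{sec3} evaluates the constants for an estimator tested in \cite{LGP}.

\section{Error Bounds by Using Jacobi Orthogonality}
\label{sec2}

We observe $f^{\delta}=f+\varpi$ on an open interval $I$, where $f$ is continuous and the noise $\varpi$ is measurable with $|\varpi|\le\delta$. For $h>0$, put $I_h=\{x\in I:[x-h,x]\subset I\}$. Throughout, $n,q\ge0$ are integers, $N=n+q$, and $\alpha,\beta>-1$ are real.

The Jacobi polynomial of degree $k$ on $[0,1]$ is
\[
P_k^{(\alpha,\beta)}(u)=\sum_{j=0}^{k}\binom{k+\alpha}{j}\binom{k+\beta}{k-j}(u-1)^{k-j}u^{j}.
\]
We abbreviate it to $P_k$. These polynomials are orthogonal for the scalar product $\langle g_1,g_2\rangle=\int_0^1 w\,g_1g_2$, where $w(u)=(1-u)^{\alpha}u^{\beta}$. We quote two textbook formulae, namely (4.3.3) and the $n$-fold iterate of (4.21.7) in \cite{Sze}, transferred to $[0,1]$:
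\begin{align}
\|P_k\|^2&=\frac{\Gamma(\alpha+k+1)\,\Gamma(\beta+k+1)}{(\alpha+\beta+2k+1)\,k!\,\Gamma(\alpha+\beta+k+1)},\label{norm}\\
P_k^{(n)}&=\frac{\Gamma(\alpha+\beta+k+n+1)}{\Gamma(\alpha+\beta+k+1)}\,P_{k-n}^{(\alpha+n,\beta+n)}\qquad(k\ge n).\label{der}
\end{align}
Here and below, $(\alpha+\beta+1)\Gamma(\alpha+\beta+1)$ is read as $\Gamma(\alpha+\beta+2)$, and the quotient in (\ref{der}) is $1$ when $n=0$.

\begin{definition}[{\cite[Definition~1]{LGP}}]
For $t\in[0,1]$ and $x\in I_h$, the causal Jacobi estimator is
\begin{equation}\label{est}
D^{(n)}_{h,\alpha,\beta,q}f^{\delta}(x-th)=\frac{1}{(-h)^n}\int_0^1Q_{q,t}(u)\,f^{\delta}(x-hu)\,du,
\end{equation}
where\footnote{The coefficient $c_i$ is printed in \cite{LGP} with a stray $\kappa$ in place of one $\alpha$. The correct form appears in \cite{LGPL}.}
\begin{align}
Q_{q,t}(u)&=w(u)\sum_{i=0}^{q}c_i\,P_i^{(\alpha+n,\beta+n)}(t)\,P_{n+i}(u),\label{ker}\\
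c_i&=\frac{(\alpha+\beta+2n+2i+1)\,(n+i)!\,\Gamma(\alpha+\beta+2n+i+1)}{\Gamma(\alpha+n+i+1)\,\Gamma(\beta+n+i+1)}.\notag
\end{align}
\end{definition}

The kernel is integrable because $\alpha,\beta>-1$. The following lemma contains everything else that we need to know about it.

\begin{lemma}\label{lem}
We have
\begin{equation}\label{ker2}
Q_{q,t}(u)=w(u)\sum_{k=0}^{N}\frac{P_k^{(n)}(t)}{\|P_k\|^2}\,P_k(u),
\end{equation}
and every polynomial $p$ of degree at most $N$ satisfies
\begin{equation}\label{exact}
\int_0^1Q_{q,t}(u)\,p(u)\,du=p^{(n)}(t).
\end{equation}
\end{lemma}

\begin{proof}
The terms of (\ref{ker2}) with $k<n$ vanish. For $k=n+i$, dividing (\ref{der}) by (\ref{norm}) gives $P_k^{(n)}/\|P_k\|^2=c_iP_i^{(\alpha+n,\beta+n)}$. So (\ref{ker2}) is (\ref{ker}). By orthogonality, (\ref{exact}) holds for $p=P_0,\dots,P_N$, and hence for their linear combinations. \qed
\end{proof}

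We can now prove the main result of \cite{LGP}. The norm $\|\cdot\|_\infty$ is the supremum over $x\in I_h$.

\begin{proposition}\label{main}
Let $f\in\mathcal{C}^{N+1}(I)$ with $|f^{(N+1)}|\le M_{N+1}$ on $I$, where $M_{N+1}>0$. For all $t\in[0,1]$ and $h>0$,
\begin{equation}\label{bound}
\left\|D^{(n)}_{h,\alpha,\beta,q}f^{\delta}(x-th)-f^{(n)}(x-th)\right\|_\infty\le C_{q,t}\,h^{q+1}+E_{q,t}\,\frac{\delta}{h^n},
\end{equation}
where $E_{q,t}=\int_0^1|Q_{q,t}(u)|\,du$ and
\[
C_{q,t}=M_{N+1}\left(\int_0^1\frac{u^{N+1}}{(N+1)!}\,|Q_{q,t}(u)|\,du+\frac{t^{q+1}}{(q+1)!}\right).
\]
If $n\ge1$ and $\delta>0$, the choice $h=\left[\frac{nE_{q,t}}{(q+1)C_{q,t}}\,\delta\right]^{\frac1{N+1}}$ makes the error $\mathcal{O}(\delta^{\frac{q+1}{n+q+1}})$.
\end{proposition}

\begin{proof}
Fix $x\in I_h$ and write $f(x-hu)=p(u)+r(u)$, where $p$ is the Taylor polynomial of order $N$ at $u=0$. Then $r,\dots,r^{(N)}$ vanish at $0$, and $|r^{(N+1)}|\le M_{N+1}h^{N+1}$ on $[0,1]$. Integrating this inequality repeatedly from $0$ gives
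\begin{equation}\label{rem}
|r^{(j)}(u)|\le M_{N+1}h^{N+1}\frac{u^{N+1-j}}{(N+1-j)!}\qquad(0\le j\le N,\ 0\le u\le1).
\end{equation}
Since $(-h)^nf^{(n)}(x-th)=p^{(n)}(t)+r^{(n)}(t)$, the polynomial $p$ cancels from the error by (\ref{exact}):
\begin{multline*}
(-h)^n\left[D^{(n)}_{h,\alpha,\beta,q}f^{\delta}(x-th)-f^{(n)}(x-th)\right]\\
=\int_0^1Q_{q,t}(u)\bigl[r(u)+\varpi(x-hu)\bigr]\,du-r^{(n)}(t).
\end{multline*}
Insert $|\varpi|\le\delta$ and (\ref{rem}) for $j=0$ and $j=n$, and divide by $h^n$. This is (\ref{bound}).

Both constants are positive, since (\ref{exact}) with $p(u)=u^n$ shows that $Q_{q,t}\neq0$. For the stated $h$, the right side of (\ref{bound}) equals $\frac{N+1}{n}C_{q,t}h^{q+1}$, which is a constant times $\delta^{\frac{q+1}{N+1}}$. \qed
\end{proof}

For $n=0$, the window formula of \cite{LGP} degenerates to $h=0$. In that case $h=\delta^{1/(q+1)}$ in (\ref{bound}) gives the corresponding rate $\mathcal{O}(\delta)$.

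The delayed estimator needs no further estimate. The next statement is \cite[Corollary~1]{LGP} when $\theta$ is the smallest root.

\begin{corollary}\label{cor}
Let $\theta\in[0,1]$ be a root of $P_{q+1}^{(\alpha+n,\beta+n)}$, and let $f\in\mathcal{C}^{N+2}(I)$ with $|f^{(N+2)}|\le M_{N+2}$ on $I$, where $M_{N+2}>0$. Then $Q_{q+1,\theta}=Q_{q,\theta}$ and
\[
\left\|D^{(n)}_{h,\alpha,\beta,q}f^{\delta}(x-\theta h)-f^{(n)}(x-\theta h)\right\|_\infty\le C_{q+1,\theta}\,h^{q+2}+E_{q,\theta}\,\frac{\delta}{h^n}.
\]
If $n\ge1$ and $\delta>0$, the choice $h=\left[\frac{nE_{q,\theta}}{(q+2)C_{q+1,\theta}}\,\delta\right]^{\frac1{N+2}}$ makes the error $\mathcal{O}(\delta^{\frac{q+2}{n+q+2}})$.
\end{corollary}

\begin{proof}
The last term of the sum (\ref{ker}) defining $Q_{q+1,\theta}$ is zero. Apply Proposition~\ref{main} with $q+1$ in place of $q$. \qed
\end{proof}

This completes the proof of the error bounds of \cite{LGP}. The only intermediate fact used, (\ref{exact}), is also necessary. Indeed, it follows from (\ref{bound}) by taking for $f$ a polynomial of degree at most $N$, with $\delta=0$, and letting $M_{N+1}\to0$.

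The rate can also be obtained without any Taylor expansion. The bias constant then no longer involves the kernel.

\begin{proposition}\label{zeros}
Under the hypotheses of Proposition~\ref{main}, inequality (\ref{bound}) holds with $C_{q,t}$ replaced by
\[
B_{q,t}=M_{N+1}\,\frac{\max(t,1-t)^{q+1}}{(q+1)!}.
\]
In particular, for $\delta>0$ and $h=\lambda\delta^{\frac1{N+1}}$ with any fixed $\lambda>0$, the error is $\mathcal{O}(\delta^{\frac{q+1}{n+q+1}})$.
\end{proposition}

\begin{proof}
Fix $x\in I_h$, and put $g(u)=f(x-hu)$ and $e=g-\sum_{k=0}^N\langle g,P_k\rangle P_k/\|P_k\|^2$. By (\ref{est}) and (\ref{ker2}), the error at $x$ is at most $h^{-n}\bigl(|e^{(n)}(t)|+E_{q,t}\delta\bigr)$.

The function $e$ is orthogonal to all polynomials of degree at most $N$, so it has at least $N+1$ zeros in $]0,1[$. Otherwise, the monic polynomial with one simple root at each sign change of $e$, and no other roots, would have degree at most $N$ and a nonzero scalar product with $e$. By Rolle's theorem, $e^{(n)}$ has distinct zeros $z_0,\dots,z_q$ in $]0,1[$. Its Lagrange interpolant at these points is zero, so the interpolation remainder formula gives
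\[
e^{(n)}(t)=\frac{e^{(N+1)}(\xi)}{(q+1)!}\prod_{j=0}^q(t-z_j)\qquad\text{for some }\xi\in[0,1].
\]
Finally, $|e^{(N+1)}|=|g^{(N+1)}|\le M_{N+1}h^{N+1}$ and $|t-z_j|\le\max(t,1-t)$. \qed
\end{proof}

For $t\ge\frac12$, the constant $B_{q,t}$ is just the second term of $C_{q,t}$, so Proposition~\ref{zeros} strictly improves (\ref{bound}). For $t<\frac12$ it can be weaker, as the next section shows.

\section{Numerical Example}
\label{sec3}

Take $n=q=1$ and $\alpha=\beta=0$, as for the delayed estimator in the experiments of \cite{LGP}. The smallest root of $P_2^{(1,1)}$ is $\theta=(5-\sqrt5)/10\approx0.276$, and (\ref{ker2}) gives
\[
Q_{1,\theta}(u)=6(2u-1)-6\sqrt5\,(6u^2-6u+1)=48(u-\theta)-36\sqrt5\,(u-\theta)^2.
\]
The integrals of this kernel against $1,u,u^2,u^3$ are $0,1,2\theta,3\theta^2$. The first three illustrate Lemma~\ref{lem}, and the fourth is the extra degree of exactness behind Corollary~\ref{cor}.

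The kernel changes sign at $\theta$ and at $\theta+4/(3\sqrt5)$. Integrating over the three resulting intervals gives $E_{1,\theta}=256/45$ and $C_{2,\theta}\approx0.0365\,M_3$, whereas $B_{2,\theta}\approx0.0631\,M_3$. Hence neither bias constant is always the smaller one.

\end{document}
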